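# On the Mahalanobis-distance based penalized empirical likelihood when $p\gg n$: minimax average power for normal data over arbitrary covariance models

Claude

*Autonomous unpublished manuscript*

We study tests for the mean of $n$ independent $p$-variate normal observations when $n\to\infty$ and $p/n\to\infty$. The covariance matrix is known only to lie in a given set of metric entropy $d=o(np)$. No other structure and no eigenvalue bounds are assumed, and power is averaged over a Mahalanobis sphere. We show that, in the worst case over such sets, the smallest detectable squared Mahalanobis distance is of order $p^{1/2}/n+d/n^{5/2}$. The power of the test that knows the covariance is attainable for all such sets if and only if $d=o(n^{3/2}p^{1/2})$. A version of Bartolucci's penalized empirical likelihood attains both bounds, although we give no efficient algorithm for it. Tests with symmetric convex acceptance regions need, in the worst case, a squared distance of order at least $\min\{d,(dp)^{1/2}\}/n^2$.

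KEYWORDS AND PHRASES: Average power, Empirical likelihood, High dimension, Metric entropy, Minimax testing, Structured covariance.

## 1. INTRODUCTION

The empirical likelihood (EL) of Owen (1988) studentizes itself: to first order, its log ratio statistic for a mean is a squared Mahalanobis distance. This remains true when the dimension $p$ grows slowly with the sample size $n$ (Chen, Peng and Qin (2009)), but the convex hull constraint defeats the method for $p>n/2$ (Tsao (2004)). Bartolucci (2007) traded the constraint for a Mahalanobis penalty. Lahiri and Mukhopadhyay (2012a) proved a normal limit for this penalized EL (PEL), under a condition that amounts to $p=o(n^{1/2})$ for normal data. They suggested reaching $p>n$ by substituting another location invariant matrix for the inverse sample covariance. In their simulations, a tapered estimator roughly held the level for a moving average model, but not under long range dependence.

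This leaves a basic question. *How much must be known about the covariance for Mahalanobis-distance based inference to remain possible when $p\gg n$?*

Earlier work falls into three groups.

- For $p$ comparable to $n$, Hotelling's statistic and its regularizations are well understood; see Pan and Zhou (2011), Li, Aue, Paul, Peng and Wang (2020), Robinson and Latimer (2025) and Li, Pan and Zhou (2026).
- For larger $p$, one may give up the Mahalanobis distance for a Euclidean or componentwise one, as in Bai and Saranadasa (1996), Srivastava and Du (2008), Lahiri and Mukhopadhyay (2012b) and Blanchard and Fermanian (2021).
- One may exploit a particular model, such as a sparse or bandable precision matrix (Cai, Liu and Xia (2014), Li, Qiu and Li (2017)) or a few strong factors (Aoshima and Yata (2018)).

*Here we answer the question for normal data and arbitrary covariance models, in terms of the size of the model alone.*

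To describe the answer, let the covariance matrix $\Sigma$ range over a set $\mathcal M$ of entropy $d=o(np)$. A finite set has $d\le\log|\mathcal M|$. A rational family with $q$ parameters and degree polynomial in $p$ has $d=O(q\log p)$, however ill-conditioned its members are. Let $\rho=n(\mu-\mu_0)'\Sigma^{-1}(\mu-\mu_0)$, and average the power over the direction of $\mu-\mu_0$. When $\Sigma$ is known, the critical size of $\rho$ is $p^{1/2}$. We show that in the worst case over models of entropy $d$ it is
$$\sigma_n=p^{1/2}+d/n^{3/2}.\tag{1.1}$$
When the second term is negligible, no power at all is lost in the limit. For instance, this holds whenever $p\log^2p=o(n^3)$ for all stationary covariances, even if the ordering of the components is unknown. For $n\ge\log p$, sparse factor models reach the boundary $d\asymp n^{3/2}p^{1/2}$ up to a logarithm.

We also show that the usual approach cannot achieve (1.1). A nonnegative quadratic form in the sample mean, with matrix and critical value computed from the residuals, can be worse by a factor of order $n^{1/2}$. Our procedure instead estimates the $n\times n$ matrix of Mahalanobis inner products *between the observations*, and then Winsorizes its eigenvalues.

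Several ingredients are borrowed. Selection by pairwise comparisons goes back to Birgé (1983) and Yatracos (1985). Läuter (1996) obtained exact tests from weights that are invariant under rotations of the sample. The random selection in Lemma 5 is the soft covering argument of Wyner (1975) and Han and Verdú (1993).

Section 2 defines the PEL. Section 3 gives the conditions and the main results, and Section 4 applies them to specific models. All proofs are in Section 5.

## 2. FORMULATION OF THE PEL

We test $H_0:\mu=\mu_0$ from observations $X_1,\dots,X_n\in\mathbb R^p$, where $p>n$. Let $X$ be the $n\times p$ matrix with rows $(X_i-\mu_0)'$. Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Functions act on symmetric matrices through their eigenvalues.

For a positive definite $\Gamma$ and $X$ of rank $n$, put
$$G_\Gamma=X\Gamma^{-1}X',\qquad U_\Gamma=G_\Gamma^{-1/2}X\Gamma^{-1/2}.$$
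If $\pi$ is a probability vector, then $\pi'G_\Gamma\pi$ is the squared $\Gamma$-Mahalanobis distance between $\sum\pi_iX_i$ and $\mu_0$. Bartolucci's penalty is this quantity with $\Gamma$ equal to the sample covariance matrix. We replace $G_\Gamma$ by a matrix built in two steps.

To compare two positive definite matrices up to scale, let $\log t$ be the median of the log-eigenvalues of $\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$, with the midpoint convention. Define
$$\Delta(\Sigma,\Gamma)=\delta\big(t^{-1}\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}\big),\qquad \delta(x)=\frac{x-1}{\max(x,1)}.$$
The eigenvalues of $\Delta(\Sigma,\Gamma)$ lie in $(-1,1)$ and are the negatives of those of $\Delta(\Gamma,\Sigma)$.

A *model* is a nonempty set $\mathcal M$ of positive definite $p\times p$ matrices. It has *entropy at most $d$* if, for every positive definite $\Sigma$, the set $\{\Delta(\Sigma,\Gamma):\Gamma\in\mathcal M\}$ is covered by at most $e^d$ closed Frobenius balls of radius $1/p$. Taking the closure in the positive definite cone preserves this property, so we assume that $\mathcal M$ is closed.

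**Step 1.** Let $D=d+n^2$, $f_0(x)=\min(1,1+x)$ and $f_1(x)=xf_0(x)$. Say that $\Sigma\in\mathcal M$ *fits* $X$ if, for every $\Gamma\in\mathcal M$ and $f\in\{f_0,f_1\}$, the matrix $\Delta=\Delta(\Sigma,\Gamma)$ satisfies
$$\Big\|U_\Sigma f(\Delta)U_\Sigma'-\frac{\operatorname{tr}f(\Delta)}pI_n\Big\|_1\le\frac{50}p\big(\sqrt{nD}\,\|\Delta\|_F+D\big).\tag{2.1}$$
Multiplying $X$ on the left by an invertible matrix multiplies $U_\Sigma$ on the left by an orthogonal one. Hence (2.1) depends only on the row space of $X$.

Let $\hat\Sigma$ be a fitting matrix, chosen as a Borel function of the row space. Such a choice exists because (2.1) is a closed condition and $\mathcal M$ is $\sigma$-compact. If no matrix fits, use a fixed member of $\mathcal M$.

**Step 2.** Let $m$ be the average of the ordered eigenvalues of $G_{\hat\Sigma}$ with ranks in $(n/4,3n/4]$. Put
$$\eta=\min\{1/4,\ Kn^{1/2}\sigma_n/p\},$$
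where $K$ is a large absolute constant, fixed in Section 5.3. Let $\psi$ truncate its argument to $[m(1-\eta),m(1+\eta)]$, and set
$$\tilde G=np\,\psi(G_{\hat\Sigma})/\operatorname{tr}\psi(G_{\hat\Sigma}).$$

With penalty factor $\lambda=c_0n/p$, where $c_0>0$ is fixed, the PEL ratio statistic is
$$R_n=\sup_\pi\Big(\prod_{i=1}^nn\pi_i\Big)\exp(-\lambda\pi'\tilde G\pi),$$
the supremum being over probability vectors. If $X$ has rank less than $n$, put $R_n=1$.

Fix $\alpha\in(0,1)$. The PEL test $\hat\varphi_n$ recomputes $R_n$ under all $2^n$ sign changes of the rows of $X$. It rejects if the proportion of values not exceeding the observed one is at most $\alpha$.

## 3. MAIN RESULTS

### 3.1 Conditions

The quantities $p$, $d$, $\mathcal M$ and $\rho$ may depend on $n$, and limits are taken as $n\to\infty$.

**(C.1)** $X_1,\dots,X_n$ are iid $N_p(\mu,\Sigma)$ with $\Sigma\in\mathcal M$.

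**(C.2)** $\mathcal M$ has entropy at most $d$.

**(C.3)** $p/n\to\infty$, $d\to\infty$ and $d=o(np)$.

Since $d$ is only an upper bound, the requirement $d\to\infty$ is harmless. There is no upper bound on $p$.

Let $P_\Sigma$ be the null law of the sample. Let $P_{\Sigma,\rho}$ be its law when $\mu=\mu_0+(\rho/n)^{1/2}\Sigma^{1/2}u$, with $u$ uniform on the unit sphere. Tests $\varphi_n$ have *asymptotic level $\alpha$* if $\limsup_n\sup_{\Sigma\in\mathcal M}\int\varphi_n\,dP_\Sigma\le\alpha$. Their guaranteed average power is
$$\beta(\varphi_n,\rho)=\inf_{\Sigma\in\mathcal M}\int\varphi_n\,dP_{\Sigma,\rho}.$$
For known $\Sigma$ this is the criterion of Wald (1943), and the chi-squared test maximizes it. At $\rho=h\sqrt{2p}$ the maximum tends to $\Phi(h-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. We call this limit the *oracle power*.

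Power in every direction cannot be required, even for models with only $n$ parameters. To see this, let the first $p-1$ components be iid standard normal. Let the last follow a linear regression on the first $n$ components, with intercept $\mu_p$ and unit error variance. Give the slopes a $N(0,v I_n)$ prior. The $n\times n$ design is almost surely invertible, so the laws for any two values of $\mu_p$ merge in total variation as $v\to\infty$.

### 3.2 The main results

**Theorem 1.** *(a) If the $X_i$ are independent and symmetrically distributed about $\mu_0$, then $\hat\varphi_n$ rejects with probability at most $\alpha$.*

*(b) Suppose that (C.1)–(C.3) hold and $d=o(n^{3/2}p^{1/2})$. Then under $H_0$, uniformly in $\Sigma\in\mathcal M$,*
$$p^{1/2}\Big(\log R_n+\frac{\lambda p}n\Big)\to^dN(0,2c_0^2).$$
*Moreover, $\beta(\hat\varphi_n,h\sqrt{2p})\to\Phi(h-z_\alpha)$ for every $h>0$.*

*(c) Suppose that (C.1)–(C.3) hold and $\rho/\sigma_n\to\infty$. Then $\beta(\hat\varphi_n,\rho)\to1$.*

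The limit law in (b) is the one that Lahiri and Mukhopadhyay (2012a) found for small $p$. Part (c) implies that the power tends to one outside a vanishing fraction of directions. The next result shows that neither the range in (b) nor the rate in (c) can be improved.

**Theorem 2.** *Under (C.3) there are models with $\log|\mathcal M|\le d$ for which the following holds under (C.1). For all tests $\varphi_n$ of asymptotic level $\alpha$ and all $\rho=O(\sigma_n)$,*
$$\beta(\varphi_n,\rho)\le\Phi\Big(\frac{\rho}{\sqrt{2p+d^2/(2n^3)}}-z_\alpha\Big)+o(1).$$

Thus, under (C.3), $\sigma_n$ is the minimax rate over normal models of entropy at most $d$. The oracle power is attainable in all of them if and only if $d=o(n^{3/2}p^{1/2})$. A particular model may be easier than the worst case.

The exponent $3/2$ has a simple explanation. Entropy $d$ suffices to hide the directions of about $n$ factors, each of variance $d/n^2$. Their scores add noise of order $n^{1/2}\cdot d/n^2$ to $n\|\bar X_n-\mu_0\|^2$.

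Call a nonrandomized test *convex* if, for each value of the residuals $X_i-\bar X_n$, the accepted values of $\bar X_n-\mu_0$ form a convex set symmetric about zero. This class contains every test that rejects for large $(\bar X_n-\mu_0)'\hat M(\bar X_n-\mu_0)$, where $\hat M$ is nonnegative definite and both $\hat M$ and the critical value are location invariant. It also contains the corresponding maximum-type tests.

**Theorem 3.** *Under (C.3) there are models with $\log|\mathcal M|\le d$ for which the following holds under (C.1). If $\rho=o(\min\{d,(dp)^{1/2}\}/n)$, then all convex tests of asymptotic level $\alpha$ satisfy $\limsup\beta(\varphi_n,\rho)\le\alpha$.*

The threshold in Theorem 3 exceeds $d/n^{3/2}$ by the factor $\min\{n,np/d\}^{1/2}$. Convex tests therefore miss the minimax rate whenever $d/(np^{1/2}+n^2)\to\infty$.

## 4. EXAMPLES

**Proposition.** *Let $\mathcal M=\{\Gamma(\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is arbitrary and $q\ge1$. Suppose that the entries of $\Gamma(\theta)$, or those of $\Gamma(\theta)^{-1}$, are ratios of polynomials of degree at most $\ell\ge1$. Then $\mathcal M$ has entropy at most $Cq\log(p\ell)$, with $C$ absolute.*

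A union of $N$ models of entropy at most $d$ has entropy at most $d+\log N$. This gives the following bounds, none of which involves a condition number.

| Model | Entropy, up to a constant |
|---|---|
| Toeplitz, with arbitrary spectral measure and unknown ordering of the components | $p\log p$ |
| Bandwidth $l\ge1$, with unknown ordering | $lp\log p$ |
| $\Sigma$ or $\Sigma^{-1}$ has $s$ nonzero off-diagonal entries in unknown positions | $(p+s)\log p$ |
| Diagonal plus rank $k\ge1$ | $kp\log p$ |
| $\mathcal S_q=\{I+BB':B\in\mathbb R^{p\times p}\text{ has at most }q\text{ nonzero entries}\}$ | $q\log p$ |

The first row contains both simulation models of Lahiri and Mukhopadhyay (2012a).

The logarithm is needed for general families. Any $p^q$ matrices can be indexed by $\{1,\dots,p\}^q$ and interpolated by polynomials of degree at most $qp$. Hence, if $p/n\to\infty$ and $q\log p=o(np)$, the minimax rate over $q$-parameter polynomial families of degree at most $p^3$ is $p^{1/2}+q\log p/n^{3/2}$.

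For $d=p$, the model constructed for Theorem 3 lies inside the one-factor model $\{I+bb'\}$. Suppose that $n^2=o(p)$ and $p\log^2p=o(n^3)$. In the one-factor model, convex tests then have trivial guaranteed average power at $\rho=h\sqrt{2p}$, while the PEL test has the oracle power.

The models in Theorem 2 are chosen at random, but the same boundary occurs in a standard model.

**Theorem 4.** *Suppose that (C.1) holds with $\mathcal M=\mathcal S_q$, that $p/n\to\infty$ and that $n\ge\log p$. Fix $h>0$.*

*(a) If $q\log p=o(n^{3/2}p^{1/2})$, then the PEL test attains the oracle power.*

*(b) If $\liminf q/(n^{3/2}p^{1/2})>0$, then all tests of asymptotic level $\alpha$ satisfy $\limsup\beta(\varphi_n,h\sqrt{2p})<\Phi(h-z_\alpha)$.*

## 5. PROOFS

Take $\mu_0=0$, and let $C$ denote generic absolute constants. Put
$$\mathbf e=n^{-1/2}(1,\dots,1)',\quad Z=X'\mathbf e,\quad T_\Sigma=\frac{Z'\Sigma^{-1}Z-p}{\sqrt{2p}},\quad A_s=\exp(s\mathbf e\mathbf e'/2).$$
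The map $X\mapsto A_sX$ multiplies $Z$ by $e^{s/2}$. It leaves the residuals and the row space unchanged. Uniformity in $\Sigma$ follows by arguing along an arbitrary sequence $\Sigma=\Sigma_n\in\mathcal M$.

### 5.1 Preliminaries

If $A,B$ are symmetric and $f$ is 1-Lipschitz, then for any matrix $P$,
$$\|f(A)P-Pf(B)\|_F\le\|AP-PB\|_F.\tag{5.1}$$
This follows by comparing entries in eigenbases of $A$ and $B$.

If $\epsilon$ is a vector of independent random signs, then $\epsilon'A\epsilon/n$ has mean $\operatorname{tr}A/n$ and variance at most $2\|A\|_F^2/n^2$. Suppose that $A=A(X)$ satisfies $A(SX)=SA(X)S$ for all diagonal sign matrices $S$, as $\tilde G$ does. Then under $P_\Sigma$,
$$\mathbf e'A\mathbf e=\operatorname{tr}A/n+O_p(\|A\|_F/n).\tag{5.2}$$

**Lemma 1.** *Let $\tau=\rho/p$ and $X\sim P_\Sigma$. The $L^1$ distance between $P_{\Sigma,\rho}$ and the law of $A_{\log(1+\tau)}X$ is at most $\tau$. If $\rho=h\sqrt{2p}$, then $dP_{\Sigma,\rho}/dP_\Sigma-\exp(hT_\Sigma-h^2/2)\to0$ in $L^1(P_\Sigma)$.*

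*Proof.* The laws $P_{\Sigma,\rho}$ differ only through the noncentral chi-squared density $g_{p,\rho}$ of $Z'\Sigma^{-1}Z$. Its Poisson mixture form gives $\partial_\rho g_{p,\rho}=(g_{p+2,\rho}-g_{p,\rho})/2$. Also,
$$\int|g_{k+2,0}-g_{k,0}|=E|\chi_k^2/k-1|\le\sqrt{2/k}.$$
Hence $\rho\mapsto P_{\Sigma,\rho}$ is $(2p)^{-1/2}$-Lipschitz in $L^1$. The law of $A_{\log(1+\tau)}X$ is the mixture of $P_{\Sigma,r}$ over $r=\tau\chi_p^2$, and $E|r-\rho|\le\tau\sqrt{2p}$. This proves the first claim.

The likelihood ratio of this mixture is
$$(1+\tau)^{-p/2}\exp\Big\{\frac{\tau Z'\Sigma^{-1}Z}{2(1+\tau)}\Big\}=\exp\{hT_\Sigma-h^2/2+o_p(1)\}.$$
Both it and $\exp(hT_\Sigma-h^2/2)$ have bounded second moments, which gives the second claim. □

**Lemma 2.** *Write $\tilde G=p(I+F)$. Then $\operatorname{tr}F=0$, $\|F\|\le3\eta$, and for large $n$,*
$$0\le\log R_n+c_0(1+\mathbf e'F\mathbf e)\le36c_0^2\eta^2/n.$$

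*Proof.* The first two claims follow from Step 2. With $w=n\pi$, the quantity $-\log R_n$ is the minimum of $-\sum\log w_i+c_0w'(I+F)w/n$. Taking all $w_i=1$ gives the left inequality.

Let $a=2c_0n^{-1/2}F\mathbf e$, so that $\|a\|\le6c_0\eta/\sqrt n\le1/2$. Since the quadratic term is convex and $\sum(w_i-1)=0$, the objective minus $c_0(1+\mathbf e'F\mathbf e)$ is at least
$$\sum_i\{(1+a_i)(w_i-1)-\log w_i\}\ge\sum_i\{\log(1+a_i)-a_i\}\ge-\|a\|^2.\qquad\square$$

### 5.2 Recovering the Mahalanobis inner products

Put $W=G_\Sigma/p$. Under $P_\Sigma$, the matrix $Y=X\Sigma^{-1/2}$ has iid standard normal entries. Its singular values lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). So with probability tending to one,
$$\|W-I\|\le3\sqrt{n/p}.\tag{5.3}$$

**Lemma 3.** *Under (C.1)–(C.3) and $H_0$, the true $\Sigma$ fits with probability tending to one.*

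*Proof.* Fix $\Delta=\Delta(\Sigma,\Gamma)$ and $f\in\{f_0,f_1\}$. Let $Q=f(\Delta)-p^{-1}\{\operatorname{tr}f(\Delta)\}I$. Since $|f(x)-f(0)|\le|x|$, we have $\|Q\|_F\le\|\Delta\|_F$ and $\|Q\|\le2$. On (5.3) and for large $n$, the left side of (2.1) is at most $2\|YQY'\|_1/p$.

A standard normal quadratic form with traceless matrix $M$ exceeds $2\|M\|_F\sqrt x+2\|M\|x$ with probability at most $e^{-x}$ (Boucheron, Lugosi and Massart (2013), Example 2.12). Apply this with $x=3D$ to $\operatorname{tr}(AYQY')$, whose matrix is $A\otimes Q$. Let $A$ range over a $1/2$-net of the operator-norm unit ball of symmetric $n\times n$ matrices. There is such a net of size at most $5^{n^2}$. By duality,
$$\|YQY'\|_1\le7\sqrt{nD}\,\|\Delta\|_F+24D,$$
except with probability $5^{n^2}e^{-3D}$.

By (C.2), the matrices $\Delta(\Sigma,\Gamma)$ contain a $2/p$-net of size at most $e^d$. A union bound over this net and over $f$ has failure probability at most $2e^{-D}$. Both functions $f$ are 1-Lipschitz on $[-1,1]$. So by (5.1), passing from the net to the whole set changes the left side of (2.1) by at most $2\sqrt n/p$. It changes $\|\Delta\|_F$ by at most $2/p$. The constant 50 absorbs both changes for large $n$. □

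The next lemma is deterministic and is the key step.

**Lemma 4.** *Suppose that $\Sigma$ and $\Gamma$ both fit $X$. Then there are $c=c(\Sigma,\Gamma)>0$ and symmetric matrices $E_1,E_2$ such that*
$$cG_\Gamma=G_\Sigma+E_1+E_2,\qquad\|E_1\|_1\le C\|G_\Sigma\|D/p,\qquad\operatorname{rank}E_2\le CD/p.$$

*Proof.* Write $t^{-1}\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}=O\operatorname{diag}(\nu_j)O'$ with $O$ orthogonal. Let $\delta_j=\delta(\nu_j)$, and let $y_j\in\mathbb R^n$ be the columns of $X\Sigma^{-1/2}O$. Then
$$G:=G_\Sigma=\sum y_jy_j',\qquad G_*:=G_\Gamma/t=\sum\nu_jy_jy_j'.$$
The orthogonal matrix $\Gamma^{-1/2}\Sigma^{1/2}O\operatorname{diag}(t\nu_j)^{-1/2}$ diagonalizes $\Delta(\Gamma,\Sigma)$. It follows that
$$U_\Sigma f(\Delta(\Sigma,\Gamma))U_\Sigma'=G^{-1/2}\Big(\sum f(\delta_j)y_jy_j'\Big)G^{-1/2},$$
$$U_\Gamma f(\Delta(\Gamma,\Sigma))U_\Gamma'=G_*^{-1/2}\Big(\sum\nu_jf(-\delta_j)y_jy_j'\Big)G_*^{-1/2}.$$
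Now $f_0(\delta_j)=\nu_jf_0(-\delta_j)=\min(1,\nu_j)$. So the two instances of (2.1) concern the same two matrices,
$$J_0=\sum f_0(\delta_j)y_jy_j',\qquad J_1=\sum\delta_jf_0(\delta_j)y_jy_j'.$$
These satisfy $0\prec J_0\preceq G$ and $-J_0\preceq J_1\preceq J_0$.

Let $a,b,a_*,b_*$ be the averages over $j$ of $f_0(\delta_j)$, $\delta_jf_0(\delta_j)$, $f_0(-\delta_j)$ and $\delta_jf_0(-\delta_j)$, respectively. At most half of the $\delta_j$ are positive and at most half are negative, so $a,a_*\in[1/2,1]$. Let $\varepsilon$ be the right side of (2.1), which is the same for both orderings of the pair. Then
$$\|G^{-1/2}J_0G^{-1/2}-aI\|_1\le\varepsilon,\qquad\|G^{-1/2}J_1G^{-1/2}-bI\|_1\le\varepsilon,\tag{5.4}$$
and the same holds with $G_*,a_*,b_*$.

We first bound $\varepsilon$. In an eigenbasis of $G^{-1/2}J_0G^{-1/2}$, let $x_i$ be its eigenvalues and let $z_i$ be the diagonal entries of $G^{-1/2}J_1G^{-1/2}$. Since $|z_i|\le x_i$,
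$$|z_i/x_i-b/a|\le(|x_i-a|+|z_i-b|)/a.$$
Summing gives $|\operatorname{tr}(J_0^{-1}J_1)-nb/a|\le4\varepsilon$. The same holds for $b_*/a_*$, and hence
$$n|b/a-b_*/a_*|\le8\varepsilon.\tag{5.5}$$

For $1\ge x\ge y\ge-1$, the quantity $f_0(x)f_0(-y)-f_0(y)f_0(-x)$ equals $x-y$ if $xy\ge0$, and $x-y+xy$ otherwise. In both cases it is at least $(x-y)/2$. Therefore
$$ba_*-b_*a=\frac1{2p^2}\sum_{j,l}(\delta_j-\delta_l)\{f_0(\delta_j)f_0(-\delta_l)-f_0(\delta_l)f_0(-\delta_j)\}\ge\frac1{4p^2}\sum_{j,l}(\delta_j-\delta_l)^2.$$
The sign property of the $\delta_j$ and the Cauchy–Schwarz inequality give $(\sum\delta_j)^2\le\frac p2\sum\delta_j^2$. So the last display is at least $\|\Delta\|_F^2/(4p)$. Since $aa_*\le1$, (5.5) yields
$$n\|\Delta\|_F^2\le C(\sqrt{nD}\,\|\Delta\|_F+D).$$
Thus $n\|\Delta\|_F^2\le CD$, and $\varepsilon\le CD/p$.

By (5.4), $\|J_0-aG\|_1\le\|G\|\varepsilon$. Let $x_i^*$ be the eigenvalues of $G_*^{-1/2}J_0G_*^{-1/2}$. Then $J_0^{-1/2}(a_*G_*-J_0)J_0^{-1/2}$ has eigenvalues $(a_*-x_i^*)/x_i^*$. Those with $x_i^*\ge1/4$ have absolute sum at most $4\varepsilon$, and there are at most $4\varepsilon$ others. Hence $a_*G_*-J_0$ is the sum of a matrix of nuclear norm at most $4\|G\|\varepsilon$ and one of rank at most $4\varepsilon$. The lemma follows with $c=a_*/(at)$. □

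### 5.3 Proof of Theorem 1

Part (a) holds because the law of $X$ is invariant under the group of sign changes.

For (b) and (c), note that (C.3) gives $\eta=K(\sqrt{n/p}+d/(np))\to0$ for large $n$. Under $P_\Sigma$, work on the event that $\Sigma$ fits and (5.3) holds. This event is invariant under sign changes, and its probability tends to one. On it, $\hat\Sigma$ also fits.

Put $H=c(\Sigma,\hat\Sigma)G_{\hat\Sigma}/p$. Step 2 is scale invariant, so we may apply it to $H$. By Lemma 4, $H-W$ is the sum of a matrix of nuclear norm at most $r_n$ and one of rank at most $r_n$, where
$$r_n=CD/p\le Cn\eta/K.$$
Split the first matrix according to whether its eigenvalues exceed $\eta/16$ in modulus. This gives
$$H=W+E_3+E_4,\quad\|E_3\|\le\eta/16,\quad\|E_3\|_F^2\le r_n\eta,\quad\operatorname{rank}E_4\le17r_n/\eta.\tag{5.6}$$

Fix $K\ge48$ so large that $17r_n/\eta\le n/100$. Then $\|W-I\|\le\eta/16$, and all but $n/100$ eigenvalues of $H$ lie in
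$$\mathcal I=[1-\eta/8,\ 1+\eta/8].$$
In particular $m\in\mathcal I$, and $\psi$ is the identity on $[1-3\eta/4,1+3\eta/4]$.

*Proof of (b).* Here $\eta\asymp\sqrt{n/p}$ and $r_n\eta=o(n^2/p)$. Let $P$ project onto the kernel of $E_4$. Then
$$HP-PW=E_3P+(I-P)(W-I)-(W-I)(I-P),$$
which has Frobenius norm at most $C\sqrt{r_n\eta}$ by (5.6). Let $f=\psi-m$, so that $|f|\le2\eta$. Since $\psi(W)=W$,
$$\psi(H)-W=\{f(H)P-Pf(W)\}+f(H)(I-P)-(I-P)f(W).$$
By (5.1), $\|\psi(H)-W\|_F\le C\sqrt{r_n\eta}=o(n/\sqrt p)$.

Let $F_0=W-n^{-1}(\operatorname{tr}W)I$. We have $\|F_0\|_F\le3n/\sqrt p$ and $\operatorname{tr}\psi(H)/n=1+O(\eta)$. Hence $\|F-F_0\|_F=o_p(n/\sqrt p)$. By (5.2),
$$\mathbf e'F\mathbf e=\mathbf e'F_0\mathbf e+o_p(p^{-1/2})=\sqrt{2/p}\,\{T_\Sigma+o_p(1)\},$$
where we used $\operatorname{tr}W/n=1+O_p((np)^{-1/2})$. Lemma 2 now gives
$$L_n(X):=-\sqrt{p/2}\,(\log R_n+c_0)/c_0=T_\Sigma+o_p(1).\tag{5.7}$$
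This proves the limit law.

Let $S_1,S_2$ be independent random diagonal sign matrices. Given them, $Y'S_1\mathbf e$ and $Y'S_2\mathbf e$ are standard normal vectors with cross-covariance $(\mathbf e'S_1S_2\mathbf e)I_p$, and $\mathbf e'S_1S_2\mathbf e=o_p(1)$. By (5.7), $L_n(S_1X)$ and $L_n(S_2X)$ converge jointly to independent standard normal variables. This implies that the sign-change distribution function converges to $\Phi$ in probability (Hoeffding (1952)).

Thus $\hat\varphi_n-1\{T_\Sigma>z_\alpha\}\to0$ in $P_\Sigma$-probability. By Lemma 1, the same holds under $P_{\Sigma,h\sqrt{2p}}$, where $T_\Sigma\to^dN(h,1)$. This proves (b).

*Proof of (c).* Let $X\sim P_\Sigma$, and let $V$ be an independent noncentral $\chi_p^2$ variable with noncentrality $\rho$. Put $s_*=\log\{V/(Z'\Sigma^{-1}Z)\}$. Then $A_{s_*}X\sim P_{\Sigma,\rho}$. Since $\rho/\sqrt p\to\infty$, with probability tending to one
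$$s_*\ge\tfrac14\min(\rho/p,1).\tag{5.8}$$
The matrices $A_sX$ and $X$ have the same row space, and hence *the same* $\hat\Sigma$. Replacing $X$ by $A_sX$ therefore replaces $H$ by $H_s=A_sHA_s$. We bound the resulting change for all $s\ge0$ at once.

Let $v$ be the projection of $\mathbf e$ onto the eigenvectors of $H$ with eigenvalues in $\mathcal I$. By (5.2), $\|\mathbf e-v\|\le0.15$ with probability tending to one. From $(I+H_s)^{-1}=A_s^{-1}(A_s^{-2}+H)^{-1}A_s^{-1}$ we get
$$\|(I+H_s)^{-1}-(I+H)^{-1}\|\le3s\quad\text{for }0\le s\le1/2.$$
The function $|(1+x)^{-1}-1/2|$ is at most $\eta/30$ on $\mathcal I$. It is at least $\eta/10$ for $x>0$ with $|x-1|\ge\eta/2$. For $s\le\eta/500$ we therefore have $\|\{(I+H_s)^{-1}-I/2\}v\|\le0.04\eta$. So the projection of $\mathbf e$ onto the eigenvectors of $H_s$ with $|x-1|\ge\eta/2$ has norm at most $0.4+0.15$. Its projection onto the remaining eigenvectors has squared norm at least $2/3$.

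Let $\psi_1$ be smooth, nondecreasing and equal to the identity on $[1-\eta/2,1+\eta/2]$. Let $x_j$ be the eigenvalues of $H_s$, and let $u_j$ be the coordinates of $\mathbf e$ in a corresponding eigenbasis. Since $dH_s/ds=(\mathbf e\mathbf e'H_s+H_s\mathbf e\mathbf e')/2$, the Daleckii–Krein formula (Bhatia (1997), Theorem V.3.3) gives
$$\frac d{ds}\mathbf e'\psi_1(H_s)\mathbf e=\sum_{j,l}u_j^2u_l^2\,\frac{\psi_1(x_j)-\psi_1(x_l)}{x_j-x_l}\,\frac{x_j+x_l}2,$$
with the derivative in place of the quotient when $x_j=x_l$. Every term is nonnegative, and the sum is at least $1/3$ for $s\le\eta/500$. Approximating $\psi$ uniformly by such functions, we obtain
$$\mathbf e'\psi(H_s)\mathbf e\ge\mathbf e'\psi(H)\mathbf e+\tfrac13\min(s,\eta/500)\quad\text{for all }s\ge0.\tag{5.9}$$

It remains to control the normalizations. The matrix $H_s$ has the same eigenvalues as $H+(e^s-1)H^{1/2}\mathbf e\mathbf e'H^{1/2}$, so they interlace those of $H$. Hence the trimmed mean $m$ changes by at most $C\eta/n$, and the new truncation function $\psi_s$ satisfies $\sup|\psi_s-\psi|\le C\eta/n$. Interlacing also gives $|\operatorname{tr}\psi(H_s)-\operatorname{tr}\psi(H)|\le C\eta$.

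Combine these bounds with (5.9), and apply (5.2) to $\psi(H)-mI$. Uniformly in $s\ge0$,
$$\mathbf e'\psi_s(H_s)\mathbf e-\operatorname{tr}\psi_s(H_s)/n\ge\tfrac13\min(s,\eta/500)-O_p(\eta/\sqrt n),$$
and $\operatorname{tr}\psi_s(H_s)/n=1+O(\eta)$. Now $\eta/\sqrt n=K\sigma_n/p$, so (5.8) shows that
$$\mathbf e'F\mathbf e\,/\,(\eta/\sqrt n)\to\infty\quad\text{in }P_{\Sigma,\rho}\text{-probability}.$$
For any data, the sign-changed values $\epsilon'F\epsilon/n$ have mean zero and variance at most $18\eta^2/n$. By Lemma 2 and Chebyshev's inequality, the $p$-value tends to zero in probability. □

### 5.4 Proofs of Theorems 2 and 3

For an integer $k=k_n\ge1$, let $B$ be a $p\times k$ matrix with iid $N(0,\kappa)$ entries, where $\kappa=d/(knp)$. Let $f_B$ be the density of $P_{I+BB'}$, let $f_I$ be that of $P_I$, and put $\bar f=Ef_B$.

**Lemma 5.** *Under (C.3) there are $N=\lfloor e^d\rfloor$ matrices $B_j$ such that $\int|N^{-1}\sum_jf_{B_j}-\bar f|\to0$.*

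*Proof.* Write $X=Y(I+BB')^{1/2}$, with $Y$ standard normal and independent of $B$. Then $\log(f_B/f_I)(X)\le\|YB\|_F^2/2$. Each of the $k$ columns of $YB$ has squared norm distributed as $\kappa\chi_p^2\chi_n^2$, with independent factors. Divided by $\kappa np$, this tends to one in $L^1$. Hence $\|YB\|_F^2/2=(1+o_p(1))d/2$.

Let $g_B=f_B1\{f_B\le e^{3d/4}f_I\}$. Then $E\int(f_B-g_B)\to0$ and $Eg_B^2\le e^{3d/4}f_I\bar f$. For iid copies $B_j$ of $B$,
$$E\int\Big|\frac1N\sum_jf_{B_j}-\bar f\Big|\le o(1)+\Big(\frac{e^{3d/4}}N\Big)^{1/2}\int(f_I\bar f)^{1/2}\to0.\qquad\square$$

Take $\mathcal M=\{I+B_jB_j':j\le N\}$, and let $\tau=\rho/p$. In both theorems $\tau\to0$. By Lemmas 1 and 5, it suffices to bound the power for testing the law of $X\sim\bar f$ against that of $A_{\log(1+\tau)}X$.

Rotate $\mathbb R^n$ so that $\mathbf e$ is the first coordinate vector. Under $\bar f$,
$$X=E_0+\Xi B',\tag{5.10}$$
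where $E_0$ and $\Xi$ are standard normal matrices of sizes $n\times p$ and $n\times k$, independent of each other and of $B$. Let $Z'$ and $\xi'$ be the first rows of $X$ and $\Xi$. Let $X_*$ and $\Xi_*$ consist of their remaining rows. Observing $X_*$ is equivalent to observing the residuals.

*Proof of Theorem 2.* Take $k=2n$. By (C.3), $\kappa n\to0$ and $\tau\sqrt n\to0$.

Given $\Xi$, the columns of $X$ are iid $N(0,I+\kappa\Xi\Xi')$ under the null. The alternative multiplies the first rows of $E_0$ and $\Xi$ by $\sqrt{1+\tau}$. The laws of $\xi$ and $\sqrt{1+\tau}\,\xi$ differ by $O(\tau\sqrt n)=o(1)$ in total variation. So under the alternative we may take the column covariance to be $I+\tau\mathbf e\mathbf e'+\kappa\Xi\Xi'$.

Reveal $\Xi_*$ and the projection of $\xi$ onto its row space. This can only increase the best power. We have $\Xi\Xi'=M+\zeta\mathbf e\mathbf e'$, where $M\succeq0$ is revealed and $\zeta\sim\chi^2_{n+1}$ is independent of what is revealed.

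Given these variables, the law of $X_*$ and the regression coefficients of $Z$ on $X_*$ involve neither $\tau$ nor $\zeta$. The regression residual is $N(0,(v+\tau+\kappa\zeta)I_p)$. Here $v$ is the Schur complement of $I+\kappa M$ at the first coordinate, so $1\le v\le1+\kappa M_{11}=1+o_p(1)$. Conditionally, a sufficient statistic is therefore
$$V=(v+\tau+\kappa\zeta)\chi_p^2,$$
with $\tau=0$ under the null.

Let $v_0=v+\kappa(n+1)=1+o_p(1)$. Then
$$\log\frac V{pv_0}=\log\Big(1+\frac\tau{v_0}\Big)+\log\frac{\chi_p^2}p+\log\Big(1+\frac{\kappa(\zeta-n-1)}{v_0+\tau}\Big).$$
The last two terms are conditionally independent. By Stirling's formula and Scheffé's lemma, their laws are within $o_p(1)$ in total variation of $N(0,2/p)$ and $N(0,2n\kappa^2)$.

Put $\omega^2=2/p+2n\kappa^2$. Since $\tau=O(\omega)$, the conditional law of the left side is within $o_p(1)$ of $N(\tau,\omega^2)$. The conditioning variables have the same law under both hypotheses. The Neyman–Pearson lemma thus bounds the power by $\Phi(\tau/\omega-z_\alpha)+o(1)$. Finally, $p^2\omega^2=2p+d^2/(2n^3)$. □

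*Proof of Theorem 3.* Take $k=\lceil d/p\rceil$, so that $\kappa\le1/n$. The assumption on $\rho$ gives $\tau=o(\kappa\sqrt k)$. Since $\kappa k\to0$, it also gives $\tau\sqrt k\to0$.

Write $\xi=Ru$, where $\|u\|=1$ and $R^2\sim\chi_k^2$. Condition on $(X_*,\Xi_*,u)$. Then the rows of $B$ are independent normal vectors with covariance $\Lambda=(\kappa^{-1}I+\Xi_*'\Xi_*)^{-1}$. Hence under the null
$$Z=Rb+(1+\kappa_1R^2)^{1/2}g$$
in law, where $b$ is a fixed vector, $\kappa_1=u'\Lambda u$, and $g\sim N(0,I_p)$ is independent of $R$. By Jensen's inequality, $\kappa_1\ge(\kappa^{-1}+\|\Xi_*u\|^2)^{-1}$. This is at least $\kappa/3$ with probability tending to one.

Let $\mathcal A$ be the acceptance region for $Z$, and put $a(x,y)=P(xb+yg\in\mathcal A)$. Since $\mathcal A$ is convex and symmetric, $a(x,y)$ is nonincreasing in $x\ge0$ (Anderson (1955)).

Define $R_1\ge0$ by $R_1^2=(1+\tau)R^2+\tau/\kappa_1$. Then $R_1\ge\sqrt{1+\tau}\,R$ and $1+\kappa_1R_1^2=(1+\tau)(1+\kappa_1R^2)$. The conditional acceptance probability under the alternative is therefore
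$$Ea\big(\sqrt{1+\tau}\,R,(1+\kappa_1R_1^2)^{1/2}\big)\ge Ea\big(R_1,(1+\kappa_1R_1^2)^{1/2}\big).$$
The right side is the null acceptance probability with $R_1$ in place of $R$.

Since $\tau\sqrt k\to0$ and $\tau/\kappa_1=o_p(\sqrt k)$, the laws of $R_1^2$ and $R^2$ merge in total variation. For bounded $k$ this is the $L^1$ continuity of translation and dilation. For $k\to\infty$ it follows from the local central limit theorem. So the power exceeds the size by at most $o(1)$. □

### 5.5 Proofs for Section 4

*Proof of the Proposition.* Fix $\Sigma$, and let $M(\theta,t)=(I+t\Sigma^{-1/2}\Gamma(\theta)\Sigma^{-1/2})^{-1}$ for $t>0$. For a suitable $t$, the matrix $\Delta(\Sigma,\Gamma(\theta))$ is obtained from $M(\theta,t)$ by applying $x\mapsto(2x-1)/\max(x,1-x)$. This function is 4-Lipschitz on $[0,1]$. By (5.1), it suffices to partition the pairs $(\theta,t)$ into classes on which every entry of $M$ varies by at most $1/(4p^2)$.

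These entries lie in $[-1,1]$. By Cramer's rule, they are ratios of polynomials in $(\theta,t)$ of degree at most $(p\ell)^C$. Their positions relative to a grid of mesh $1/(4p^2)$ are determined by the signs of $Cp^4$ polynomials of such degree.

The number of sign vectors realized by $N$ polynomials of degree at most $L$ in $q+1$ variables is at most $(CLN)^{q+1}$ (Warren (1968), Pollack and Roy (1993)). The result follows. □

*Proof of Theorem 4.* Part (a) follows from the Proposition and Theorem 1(b).

For (b), suppose that the oracle power is attained along a subsequence, and work along it. Let $\varphi^*=1\{T_\Sigma>z_\alpha\}$. Lemma 1 and the assumed size and power give
$$\int(\varphi^*-\varphi_n)(e^{hT_\Sigma}-e^{hz_\alpha})\,dP_\Sigma\le o(1),$$
uniformly in $\Sigma\in\mathcal S_q$. The integrand is nonnegative and $T_\Sigma$ has a continuous limit law. Hence
$$\sup_{\Sigma\in\mathcal S_q}\int|\varphi_n-\varphi^*|\,dP_\Sigma\to0.\tag{5.11}$$
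We show that the data cannot determine $\varphi^*$ this accurately.

Choose $\gamma\in(0,1)$ with $q\ge2\gamma n^{3/2}p^{1/2}$ for large $n$. Put $\theta=\gamma\sqrt{n/p}$ and $a^2=1/(8n)$. Let $B$ be $p\times n$, with iid entries equal to $\pm a$ with probability $\theta/2$ each and to zero otherwise. Then $\Sigma=I+BB'$ lies in $\mathcal S_q$ with probability tending to one.

Generate $X$ by (5.10), so that $Z=g+B\xi$ with $g$ standard normal. For $r\ge1$, let $Q_r$ be the law of $(\tilde\xi,\Xi_*,X)$, where $\tilde\xi=\xi/r$.

*Step 1: the Fisher information of $Q_r$ is at most $Cn$.* Consider one column $(z,x_*')'$ of $X$ and the corresponding row $b'$ of $B$. Write $z=g_1+u$, where $u=\xi'b$, and let $\mathcal F=\sigma(\Xi,x_*)$. The columns are iid given $\Xi$. So the information at $r$ is $r^{-2}(2n+pJ)$, where
$$J=E\{E(ug_1\mid z,\mathcal F)^2\}.$$
Let $m_j=E(u^j\mid\mathcal F)$. We claim that
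$$J\le CE(m_1^2+m_2^2)+2Eu^21\{|u|>1\}.\tag{5.12}$$

The part $|u|>1$ gives the last term, by Jensen's inequality. On $\{m_2>1/2\}$, Jensen's inequality bounds the conditional contribution of the other part by $m_2\le2m_2^2$. On $\{m_2\le1/2\}$, with $\phi$ the standard normal density, this contribution is
$$\int\frac{\big[E\{u1(|u|\le1)\phi'(x-u)\mid\mathcal F\}\big]^2}{E\{\phi(x-u)\mid\mathcal F\}}\,dx.$$
The denominator is at least $\phi(|x|+1)/2$. By Taylor's formula, the bracket is at most $C(|m_1|+m_2)(1+x^2)e^{|x|}\phi(x)$ in modulus. This proves (5.12).

Let $\pi_l=P(b_l\ne0\mid\mathcal F)$. Revealing the other entries of $b$ can only increase $E\pi_l^2$. The posterior probability then becomes $\theta p_1/\{(1-\theta)p_0+\theta p_1\}$. Here $p_0$ is the standard normal density on $\mathbb R^{n-1}$, and $p_1$ is the equal mixture of its shifts by $\pm a$ times the $l$th column of $\Xi_*$. Thus
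$$E\pi_l^2\le\frac{\theta^2}{1-\theta}E\int\frac{p_1^2}{p_0}=\frac{\theta^2}{1-\theta}E\cosh(a^2\chi_{n-1}^2)\le C\theta^2.$$

We now bound the three terms in (5.12).

- Since $\xi$ is independent of $(b,\Xi_*,x_*)$, we have $Em_1^2\le a^2\sum_lE\pi_l^2\le C\theta^2$.
- We have $m_2=a^2\sum_l\xi_l^2\pi_l+E(\sum_{j\ne l}\xi_j\xi_lb_jb_l\mid\mathcal F)$. Each of these two terms has $L^2$ norm at most $Cna^2\theta\le C\theta$.
- Given the number $N$ of nonzero entries of $b$, the variable $u$ is $N(0,a^2N)$. The case $N\ge2$ contributes at most $6a^4E\{N(N-1)\}\le C\theta^2$ to $Eu^21\{|u|>1\}$. The case $N=1$ contributes at most $C\theta e^{-2n}$, which is $o(\theta^2)$ because $n\ge\log p$.

Hence $pJ\le Cp\theta^2\le Cn$, as required. Integrating the root information along $r$ shows that the Hellinger distance between $Q_1$ and $Q_r$ is at most $C\sqrt n\,(r-1)$.

*Step 2: a contradiction.* Define
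$$V_r=\frac{\|Z\|^2-p-p\theta a^2r^2\|\tilde\xi\|^2}{\sqrt{2p}}.$$
Given $B$, the quantity $Z'\Sigma^{-1}Z$ is the squared norm of a projection of $(g,\xi)\in\mathbb R^{p+n}$ onto a subspace of dimension $p$. Therefore $Z'\Sigma^{-1}Z=\|g\|^2+O_p(\sqrt n)$. Also, $\|Z\|^2-\|g\|^2-p\theta a^2\|\xi\|^2$ has second moment at most $p(4Eu^2+Eu^4)=o(p)$. Thus $V_r=T_\Sigma+o_p(1)$ in the construction defining $Q_r$.

Take $r=1+t/\sqrt n$, with $t>0$ fixed, and let $\varphi_n^{\circ}=\varphi_n1\{V_r\le z_\alpha\}$. By (5.11), $\int\varphi_n^\circ\,dQ_r\to0$. Under $Q_1$, we have $V_1-V_r\to\sqrt2\gamma t/8$ in probability. So (5.11) also gives
$$\int\varphi_n^\circ\,dQ_1\to\Phi(z_\alpha+\sqrt2\gamma t/8)-\Phi(z_\alpha).$$
The square roots of these two integrals differ by at most the Hellinger distance. By Step 1, the last limit is therefore at most $Ct^2$. This is false for small $t$, which proves (b). □
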